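# Honest inference on an instrumental regression with an unknown operator: A quasi-Bayesian approach based on sequential updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** We use a Gaussian quasi-posterior to build confidence intervals for linear functionals of a nonparametric instrumental regression φ when the first stage is unknown. We assume that the prior has a bounded kernel, that φ lies in the unit ball of its reproducing kernel Hilbert space, and that the structural error is sub-Gaussian with a known scale. The intervals have at least nominal coverage in finite samples for every first stage, whether or not φ is identified. For a series first stage and a bounded density ratio, we give an explicit condition under which their expected length is bounded by a multiple of the standard deviation of the known-operator regularized posterior. No link condition is used. When the series is accurate and the posterior is concentrated enough relative to the number of terms, no regularization is needed. With Gaussian errors the intervals are then asymptotically no longer than the known-operator credible intervals. For point evaluation in a family of mildly ill-posed designs with a discrete instrument, we show that our regularization is, up to logarithms, the unavoidable price of not knowing the operator.

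*JEL classification:* C11, C14, C26

*Keywords:* Instrumental regression; Regularized posterior; Honest confidence intervals; Weak identification; Many instruments

## 1. Introduction

Many economic models relate a response $Y$ to endogenous variables $Z$ through

$$Y=\varphi(Z)+U,\qquad \mathbb E(U|W)=0, \tag{1}$$

where $W$ is a vector of instruments. The function φ solves $K\varphi=\mathbb E(Y|W)$, with $Kh=\mathbb E(h(Z)|W)$. How much the data reveal about φ depends on the operator $K$, which is usually unknown and has no continuous inverse.

Florens and Simoni (2012) put a Gaussian prior on φ and define a *regularized posterior* by adding a Tikhonov parameter α to the marginal covariance of the sample. When $K$ is unknown, they substitute an estimate and treat its error as negligible. They establish consistency, but do not ask whether the spread of their distribution is a reliable measure of uncertainty. In general it is not: with weak instruments a plug-in posterior can concentrate around a wrong value.

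This paper asks whether inference on φ can be valid for every $K$ and still be as precise as if $K$ were known. Validity alone is easy, since an interval that ignores the data can have it. The difficulty is to obtain both properties. An estimate of $K$ with $J$ series terms has squared error of order $J/n$, whereas the posterior resolves directions whose squared signal is of order $1/n$.

We make one change to the logic of the plug-in posterior. We update it one observation at a time, and we replace the reduced form residual by the structural residual. We assume throughout a bounded prior kernel, a known bound on the norm of φ in the reproducing kernel Hilbert space of the prior, and a known sub-Gaussian scale for $U$. There are three main results.

First, the credible intervals, enlarged by a computable correction, cover in finite samples for every distribution of $(Z,W)$ and every first-stage estimator computed from a separate sample (Theorem 1).

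Second, take a series first stage and a bounded density ratio. Whenever an explicit index is small, the expected length is at most a multiple of the standard deviation of the regularized posterior for the known operator, restricted to the same series (Theorem 3). This holds for all functionals at once. Suppose also that the series approximates $K$ well, that the posterior contracts uniformly, and that $J$ times its largest eigenvalue vanishes, with logarithmic margins. Then we may take $\alpha=0$, and with Gaussian errors nothing is lost asymptotically, even in the constant (Corollary 1).

Third, regularization cannot in general be avoided when $J$ is larger. For point evaluation in a family of mildly ill-posed designs, the shortest honest length is, up to logarithms, the standard deviation of the regularized posterior at an explicit α (Theorem 5). In these designs α therefore measures the information lost by not knowing the operator.

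Quasi-Bayesian methods for (1) have been developed by Liao and Jiang (2011), Kato (2013) and Kankanala (2025). Kankanala obtains exact asymptotic coverage under regularity conditions, through a Bernstein–von Mises theorem. Knapik et al. (2011) study coverage when the operator is known. Frequentist intervals and bands are given by Chen and Pouzo (2015), Chen and Christensen (2018), Babii (2020) and Chen et al. (2025). These results are asymptotic and restrict the operator or its relation to φ. Santos (2012) gives asymptotic tests under partial identification. Smucler et al. (2025) and Graham and Rotnitzky (2026) describe obstacles to uniform inference on functionals, in the tradition of Dufour (1997). We know of no earlier procedure that combines coverage for every first stage with the known-operator length.

Several ingredients are borrowed. Intervals that allow for worst-case bias come from Donoho (1994) and Armstrong and Kolesár (2018). Recursive instrumental variable estimators go back at least to Young (1970), and split-sample first stages to Angrist and Krueger (1995). Deshpande et al. (2018) build weights sequentially in adaptive linear regression so that the noise is a martingale. Our lower bound is a nonparametric counterpart of the many-instrument threshold of Mikusheva and Sun (2022). The main new step is Theorem 2, which shows that the recursion needs only a *relative* bound on the first-stage error.

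Section 2 presents the model and Section 3 the known-operator benchmark. Section 4 contains the procedure and its properties, and Section 5 the lower bounds. Section 6 concludes. Proofs are collected in the Appendix.

## 2. The model

We call the distribution of $(Z,W)$ the *design*. The $L^2$ norms under its marginals are both written $\|\cdot\|$, and $K^*g=\mathbb E(g(W)|Z)$. The true regression is $\varphi_*$.

**Assumption 1.** We observe an i.i.d. sample $(y_k,z_k,w_k)$, $k=1,\dots,n$, from (1), with errors $u_k$. We also observe an independent *pilot* sample.

The pilot may be a part of the data that has been set aside. It is used only to estimate the first stage.

**Assumption 2.** For a known σ and all real $\vartheta$, $\mathbb E(e^{\vartheta U}|W)\le e^{\vartheta^2\sigma^2/2}$.

We speak of the *Gaussian case* when $U|W\sim\mathcal N(0,\sigma^2(W))$ with $\sigma(W)\le\sigma$. The dependence between $U$ and $Z$ is never restricted.

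The prior is $\mathcal{GP}(\varphi_0,\Omega_0)$, with measurable covariance kernel $\omega_0$. Its reproducing kernel Hilbert space $\mathcal H$ is assumed separable and has inner product $\langle\cdot,\cdot\rangle$. We write $\omega_z=\omega_0(\cdot,z)$, so that $h(z)=\langle h,\omega_z\rangle$.

**Assumption 3.** $\sup_z\omega_0(z,z)\le\kappa^2$ and $\|\varphi_*-\varphi_0\|_{\mathcal H}\le1$.

This is Assumption 4 of Florens and Simoni (2012), with a bounded kernel and a specified radius. Any other radius is obtained by rescaling the prior. Even with exogenous regressors, honest intervals require a bound of this kind (Low, 1997). After subtracting $\varphi_0(Z)$ from $Y$ and changing units, we take $\varphi_0=0$ and $\sigma=1$.

The parameter of interest is $\ell(\varphi_*)$, where $\ell\ne0$ is a bounded linear functional on $\mathcal H$, identified with its representer. Examples are the value at a point, a weighted integral and, for smooth kernels, a derivative.

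**Definition 1.** An interval is *honest at level* $1-\gamma$ over a set of designs if it contains $\ell(\varphi_*)$ with probability at least $1-\gamma$ whenever the design is in that set and Assumptions 1–3 hold.

## 3. Bayesian analysis with a known operator

For $\alpha\ge0$ we define the effective sample size

$$t=(\alpha+1/n)^{-1}\in(0,n].$$

The exact posterior corresponds to $t=n$. Under the regularized posterior of Florens and Simoni (2012), with unit error variance, the variance of $\ell(\varphi)$ is

$$\sup_{h\in\mathcal H}\Big\{2\ell(h)-\|h\|_{\mathcal H}^2-\frac tn\sum_{k=1}^n Kh(w_k)^2\Big\}.$$

Our benchmark is its population version $s_t(\ell)^2$, where

$$s_t(\ell)=\sup_{h\in\mathcal E_t}\ell(h),\qquad \mathcal E_t=\{h:\ \|h\|_{\mathcal H}^2+t\|Kh\|^2\le1\}. \tag{2}$$

By Jensen's inequality, $s_t(\ell)^2$ is at most the expected posterior variance. We also use

$$\lambda_t=\sup_{h\in\mathcal E_t}\|h\|^2,\qquad v_t=\sup_{h\in\mathcal E_t}\|h\|_\infty^2,\qquad N_t=\sum_j\frac{t\mu_j}{1+t\mu_j}, \tag{3}$$

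where the $\mu_j$ are the eigenvalues of $K\Omega_0K^*$. These are the largest eigenvalue of the posterior covariance, the largest pointwise variance and the effective dimension. They satisfy $\lambda_t\le v_t\le\kappa^2$.

When $K$ is known, the posterior variance bounds the sum of the sampling variance and the squared bias of the posterior mean. The next lemma converts a bound of this type into coverage. Its second part is the phenomenon studied by Kaplan and Liu (2024).

**Lemma 1.** *Let Assumptions 1 and 2 hold, and condition on the pilot and on $w_1,\dots,w_n$. If the numbers $p_k$ and $b$ satisfy $\sum_kp_k^2+b^2\le s^2$, then*

$$P\Big(\Big|\sum_kp_ku_k-b\Big|>c_\gamma s\Big)\le\gamma,\qquad c_\gamma=\sqrt{1+2\log(2/\gamma)}.$$

*In the Gaussian case with $\gamma\le0.08$, one may take $c_\gamma$ equal to the standard normal $1-\gamma/2$ quantile.*

Thus $c_{0.05}$ is about 2.89 in general and 1.96 in the Gaussian case.

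**Remark 1.** Coverage does not survive the substitution of an estimate of $K$. Let $\omega_0(z,z')=zz'$ on $\{-1,1\}$, let $Z$ be a fair sign independent of $W$, and let $U=Z$ and $\varphi_*=0$. Estimate $K$ by least squares on the same sample, with a projection matrix $P$ of rank $J$. The plug-in posterior of the slope is $\mathcal N(X/(1+X),1/(1+X))$, where $X=\mathbf z'P\mathbf z$ has mean $J$ and variance at most $2J$. As $J\to\infty$ it concentrates at 1, although the true slope is 0.

## 4. The unknown operator case

### 4.1. Sequential updating

The pilot supplies two objects:

- a measurable map $\hat m$ from instrument values to $\mathcal H$, which defines the first-stage estimate $\hat Kh(w)=\langle\hat m(w),h\rangle$;
- a bounded, self-adjoint, nonnegative operator Λ on $\mathcal H$, such that $\langle\Lambda h,h\rangle$ estimates $\|Kh\|^2$.

The plug-in versions of (2) and (3) are

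$$\hat s^2=\langle\ell,(I+t\Lambda)^{-1}\ell\rangle,\qquad \hat v(u)=\sup_z\langle\omega_z,(I+u\Lambda)^{-1}\omega_z\rangle .$$

Starting from $t_0=0$ and $B_0=I$, set

$$\tau_k=\frac{t/n}{1+64\,\hat v(t_{k-1})},\qquad t_k=t_{k-1}+\tau_k,\qquad B_k=I+t_k\Lambda. \tag{4}$$

Our estimator is $\hat\varphi=\hat\varphi_n$, where $\hat\varphi_0=0$ and

$$\hat\varphi_k=\hat\varphi_{k-1}+\tau_kB_k^{-1}\hat m(w_k)\,\{y_k-\hat\varphi_{k-1}(z_k)\}. \tag{5}$$

This has the form of a Gaussian Bayes update with precision $B_k$. In the reduced form model the term in braces would be $y_k-\hat K\hat\varphi_{k-1}(w_k)$. The denominator in (4) discounts observations while the current estimate is still imprecise.

To assess the estimate of $\ell(\varphi_*)$ we pass through the sample backwards. Let $r_n=\ell$ and, for $k=n,\dots,1$,

$$a_k=B_k^{-1}r_k,\qquad q_k=\tau_k\hat Ka_k(w_k),\qquad r_{k-1}=r_k-q_k\omega_{z_k}. \tag{6}$$

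Write $a=a_n$ and $\bar q_k=\tau_k\hat Ka(w_k)$, and define

$$\tilde s^2=\|a\|_{\mathcal H}^2+\sum_k\bar q_k^2,\qquad \hat\rho^2=\|r_0-a\|_{\mathcal H}^2+\sum_k(q_k-\bar q_k)^2 .$$

The quasi-posterior of $\ell(\varphi)$ is $\mathcal N(\ell(\hat\varphi),\tilde s^2)$. Its variance is a sandwich form of the plug-in variance. The statistic $\hat\rho$ measures how far the realized regressors have moved the weights away from those that the pilot anticipated.

### 4.2. Coverage

Fix $x\in(0,1/2]$. The interval is $\ell(\hat\varphi)\pm R$, with

$$R=c_{(1-x)\gamma}\,\tilde s+x\hat s+\frac{\log(4/(x\gamma))}{2x}\,\frac{\hat\rho^2}{\hat s}. \tag{7}$$

In the Gaussian case the first term is the radius of a credible interval. The other two terms form the correction.

**Theorem 1.** *Under Assumptions 1–3, for every $n$, every $\alpha\ge0$ and every choice of $(\hat m,\Lambda)$ from the pilot, the interval (7) is honest at level $1-\gamma$ over all designs.*

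The reason is that $\ell(\hat\varphi)=\sum_kq_ky_k$, and $q_k$ depends only on the instruments, the pilot and the regressors $z_j$ with $j>k$. The noise is therefore a martingale in reversed time.

### 4.3. Length

We write $\mathbb E_0$ for expectation given the pilot, and

$$|h|^2=\langle\Lambda h,h\rangle+\|h\|_{\mathcal H}^2/t .$$

**Theorem 2.** *Let Assumptions 1 and 3 hold. Suppose that, for some $\epsilon\le1/8$ and all $g,h\in\mathcal H$,*

$$\big|\mathbb E_0[\hat Kg(W)\,h(Z)]-\langle\Lambda g,h\rangle\big|\le\epsilon|g||h|,\qquad \|\hat Kh\|^2\le\frac{4n}{t}|h|^2 . \tag{8}$$

*Then, for every ℓ,*

$$\mathbb E_0\hat\rho^2\le\{435\,\epsilon^2+6(1-t_n/t)\}\,(t/t_n)^2\,\hat s^2 .$$

*Moreover, $t/t_n\le1+64\kappa^2$ and $1-t_n/t\le64(1+\kappa^2)(\hat v(t)^{1/2}+1/n)$.*

Condition (8) tolerates first-stage errors much larger than $1/t$ in directions where the instruments are strong. When $t$ is much smaller than $n$, it even allows $\hat Kh$ to be mostly noise. In (6), $r_k$ is the part of ℓ that the weights have not yet reproduced. Each step therefore corrects the errors of the steps before it.

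We now verify (8) for a series estimator.

**Assumption 4.** For a constant $\zeta\ge1$:

(a) the design has a density, bounded by ζ, with respect to the product of its marginals;

(b) the series space is a $J$-dimensional space of functions of $W$ on which $\|g\|_\infty^2\le\zeta J\|g\|^2$.

We call the density in (a) the *density ratio*. Neither part requires the instruments to be relevant.

Let the pilot consist of three independent batches, each of $m\le n$ i.i.d. observations of $(Z,W)$. Let $b(w)\in\mathbb R^J$ be a basis of the series space that is orthonormal for the empirical distribution of the first batch. If no such basis exists, take any basis. From the other two batches compute

$$\hat C_jh=\frac1m\sum_ib(w_i)h(z_i),\qquad j=1,2 .$$

Then set

$$\hat Kh(w)=b(w)'\hat C_1h,\qquad \Lambda=\tfrac12(\hat C_1^*\hat C_2+\hat C_2^*\hat C_1)+\iota I, \tag{9}$$

where $\iota\ge0$ is the smallest number that makes Λ nonnegative. The use of two batches removes the bias of the quadratic term.

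Let $P_J$ be the $L^2$ projection on the series space. We denote by $s_{J,t}$, $\lambda_{J,t}$, $v_{J,t}$ and $N_{J,t}$ the quantities (2) and (3) with $K$ replaced by $P_JK$. Note that $N_{J,t}\le J$. For $\delta\in(0,1)$, put $L=\log(2J/\delta)$ and

$$\Delta=L^2\Big\{\frac Jm+\frac tm\,(v_{J,t}+N_{J,t}\lambda_{J,t})+\frac{t^2}{m^2}\,(v_{J,t}+J\lambda_{J,t})\Big\}. \tag{10}$$

**Theorem 3.** *Let Assumptions 1–4 hold, and use the pilot (9). There are constants $c,C>0$, depending only on κ and ζ, with the following property. If $\Delta\le c$, then with probability at least $1-\delta$ over the pilot, for all ℓ,*

$$\mathbb E_0R\le\Big\{c_{(1-x)\gamma}+x+C\,\frac{\log(4/(x\gamma))}{x}\Big(\sqrt\Delta+\sqrt{v_{J,t}}+\frac1n\Big)\Big\}\,s_{J,t}(\ell).$$

The theorem assumes no relation between the eigenfunctions of $K^*K$ and those of $\Omega_0$, and no source condition on ℓ. It treats regular, irregular and unidentified functionals alike.

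### 4.4. Asymptotic analysis

In this subsection κ, ζ and γ are fixed. The first corollary says when the estimation of the operator is negligible.

**Corollary 1.** *Let Assumptions 1–4 hold and take $\alpha=0$. Suppose that $J\to\infty$ and*

$$n\lambda_n\|(I-P_J)K\|^2\to0,\qquad (J\lambda_n+v_n+J/n)\log^2J\to0 .$$

*If $m/n\to0$ and $x\to0$ slowly enough, then with probability tending to one,*

$$\sup_\ell\ \frac{\mathbb E_0R}{c_\gamma\,s_{n+3m}(\ell)}\le1+o(1).$$

Here $s_{n+3m}$ is the benchmark for someone who knows $K$ and spends no data on a pilot. In the Gaussian case at the 95% level, the denominator is 1.96 times that posterior standard deviation.

**Remark 2.** Let $Z$ be uniform on $[0,1]$, with $e_0=1$ and $e_k(z)=\sqrt2\cos\pi kz$. Let

$$\Omega_0e_k=(1+k)^{-2\beta}e_k,\qquad \beta>1/2. \tag{11}$$

Suppose that $\|Kh\|^2\gtrsim\sum_k(1+k)^{-2\nu}(\int he_k)^2$ for some $\nu>0$, and that $\|(I-P_J)K\|\lesssim J^{-r}$. Then $\lambda_n\lesssim n^{-\beta/(\beta+\nu)}$ and $v_n\lesssim n^{-(\beta-1/2)/(\beta+\nu)}$. A suitable $J$ exists whenever $r>\nu/(2\beta)$. In the usual case $r=\nu$, this covers every trace-class prior of the form (11).

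The second corollary allows φ to be unidentified. Let

$$s_\infty(\ell)=\sup\{\ell(h):\ \|h\|_{\mathcal H}\le1,\ Kh=0\}.$$

This is the radius of the identified set when $\varphi_*=0$.

**Corollary 2.** *Fix a design, ℓ and $x$, and let Assumptions 1–4 hold for nested series spaces with dense union. Take $m=n$, $J\to\infty$ and $t\to\infty$, with $tJ\log^2J/n\to0$. Then $\mathbb E_0R\le Cs_\infty(\ell)+o(1)$ with probability tending to one, where $C$ depends only on $(\kappa,\zeta,x,\gamma)$.*

In particular, the interval shrinks to a point whenever $K$ is one-to-one on $\mathcal H$.

### 4.5. Data-driven choice of α and J

Because Theorem 1 holds for every choice of the tuning parameters, they can be selected by comparing lengths. Compute (7) with $x=1/2$ for $J=1,2,4,\dots\le n$ and $t=n,n/2,n/4,\dots\ge1$, with γ replaced by $\gamma/(1+\log_2n)^2$. Report the shortest of these intervals.

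**Corollary 3.** *Under Assumptions 1–3, this interval is honest at level $1-\gamma$ over all designs. Suppose also that Assumption 4 holds for each $J$ and that $n\ge16$. Then, for each ℓ, with probability at least $1-\delta$,*

$$\mathbb E_0R\le C\log\log n\ \min\{s_{J,t}(\ell):\ (J,t)\text{ in the grid},\ \Delta\le c\},$$

*where $C$ depends only on $(\kappa,\zeta,\gamma)$.*

## 5. How much regularization is necessary

The last term of (10) restricts $t$ through the requirement $t^2J\lambda_{J,t}\lesssim n^2$. We now show that this restriction belongs to the problem. In this section $n$ counts all the observations, $\gamma\le1/4$, and honesty refers to all errors allowed by Assumption 2.

**Theorem 4.** *Let $c_1=1/(11(1+\kappa))$.*

(i) *If an interval is honest at a given design, its expected length is at least $c_1s_n(\ell)/4$ under some admissible distribution with that design and $\varphi_*=0$.*

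(ii) *Let $J\le n$ be even. Consider a design whose instrument takes $J/2$ equally likely values and whose density ratio lies in $[3/4,5/4]$. Let $h$ satisfy $\mathbb Eh(Z)=0$, $\|h\|_{\mathcal H}\le1$, $Kh\ne0$ and*

$$n\|K^*Kh\|\le\sqrt J,\qquad \|K^*Kh\|_\infty\|Kh\|_\infty\le\|Kh\|^2/8 .$$

*Let $\mathcal D$ be the set of designs with $J$ equally likely instrument values, density ratio at most 2, and the same law of $Z$ and the same $K^*K$ as the given design. Every interval that is honest over $\mathcal D$ has expected length at least $c_1|\ell(h)|/4$ under some admissible distribution with design in $\mathcal D$ and $\varphi_*=0$.*

Part (i) is the classical two-point bound. It shows that $s_n(\ell)$ is the right benchmark for a known operator. All designs in part (ii) share that benchmark, so any further length is due only to ignorance of $K$.

To compare the upper and lower bounds, take the prior (11) and $\ell(h)=h(z_0)$ for a fixed $z_0\in[0,1]$. Let $\nu>1$ and $\varsigma_k=c_\nu k^{-\nu}$, with $c_\nu$ chosen so that $\sqrt2\sum_{k\ge1}\varsigma_k=1/4$. For $J$ a power of two, let $\mathcal D_J$ be the set of designs in which:

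- $Z$ is uniform on $[0,1]$ and $W$ is uniform on $J$ points;
- the density ratio is at most 2;
- $K^*Ke_k=\varsigma_k^2e_k$ for $1\le k<J/2$, and $K^*Ke_k=0$ for $k\ge J/2$.

Let $\mathcal L_n$ be the infimum, over intervals that are honest over $\mathcal D_J$, of the largest expected length in this model.

**Theorem 5.** *Suppose that $n^{1/(2\beta+2\nu)}\le J\le n/\log^3n$, and let*

$$t_*=\min\big\{n,\ (n^2/J)^{(\beta+\nu)/(\beta+2\nu)}\big\}.$$

*There are $c,C>0$, depending only on $(\beta,\nu,z_0,\gamma)$, such that for large $n$*

$$c\,s_{t_*}(\ell)\le\mathcal L_n\le C(\log n)^{3/2}s_{t_*}(\ell),\qquad s_{t_*}(\ell)\asymp t_*^{-\frac{2\beta-1}{4(\beta+\nu)}} .$$

*The upper bound is attained by the interval (7) intersected with $[-\kappa,\kappa]$, which is honest over all designs.*

There is an elbow at $J=n^{\beta/(\beta+\nu)}$, which is the point where $J\lambda_n\asymp1$. Polynomially below it, Corollary 1 applies and the unknown operator costs nothing. Polynomially above it, no honest interval can be as short as the known-operator credible interval throughout $\mathcal D_J$. Up to logarithms, the attainable precision is then that of the regularized posterior with

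$$\alpha\asymp(J/n^2)^{(\beta+\nu)/(\beta+2\nu)} .$$

## 6. Conclusions

A Gaussian quasi-posterior that is updated with structural residuals yields intervals whose validity does not depend on the first stage. Under the conditions of Theorem 3, their length is controlled by the regularized posterior for the known operator. In the designs of Theorem 5, the regularization that they need is unavoidable up to logarithms.

The radius in Assumption 3 and the scale in Assumption 2 must be supplied by the user. Above the elbow we have proved optimality only for point evaluation in $\mathcal D_J$, and smoother functionals may admit shorter intervals there. We have not optimized the numerical constants or studied the procedure by simulation.

## Appendix. Proofs

### A.1. Proof of Lemma 1

With probability at least $1-\gamma$, we have $|\sum p_ku_k|\le(2\log(2/\gamma)\sum p_k^2)^{1/2}$. The Cauchy–Schwarz inequality gives the first claim.

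In the Gaussian case, let Φ be the standard normal distribution function. Since $\gamma\le0.08$, the quantile $c=c_\gamma$ satisfies $c\ge\sqrt3$. By scaling and symmetry, it suffices to show that the coverage for a $\mathcal N(b,1-b^2)$ variable,

$$\Phi\Big(\frac{c-b}{\sqrt{1-b^2}}\Big)+\Phi\Big(\frac{c+b}{\sqrt{1-b^2}}\Big)-1,$$

is nondecreasing in $b\in[0,1)$. Its derivative has the sign of

$$cb-1+(cb+1)e^{-2cb/(1-b^2)}.$$

This is positive if $cb\ge1$. Otherwise it is nonnegative exactly when $\operatorname{artanh}(cb)\ge cb/(1-b^2)$. That inequality holds term by term in the power series, because $c^{2j}\ge3^j\ge2j+1$. ∎

### A.2. Proof of Theorem 1

Let $\varepsilon_k=\hat\varphi_k-\varphi_*$. The term in braces in (5) equals $u_k-\langle\omega_{z_k},\varepsilon_{k-1}\rangle$. By (6),

$$\langle r_k,\varepsilon_k\rangle=\langle r_{k-1},\varepsilon_{k-1}\rangle+q_ku_k .$$

Summing over $k$ gives

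$$\ell(\hat\varphi)-\ell(\varphi_*)=\underbrace{\sum_k\bar q_ku_k-\langle a,\varphi_*\rangle}_{\mathcal A}+\underbrace{\sum_k(q_k-\bar q_k)u_k}_{\mathcal B}-\underbrace{\langle r_0-a,\varphi_*\rangle}_{\mathcal C}.$$

Condition on the pilot and on all the instruments. Then $a$, $\bar q_k$, $\tilde s$ and $\hat s$ are fixed. By Lemma 1, $|\mathcal A|\le c_{(1-x)\gamma}\tilde s$ except with probability $(1-x)\gamma$.

The weight $q_k$ is a function of the observations with index larger than $k$. Given those observations, $u_k$ has the law of $U$ given $W=w_k$. Let $V=\sum_k(q_k-\bar q_k)^2$. Integrating out observations $1,2,\dots,n$ in turn gives

$$\mathbb E\exp(\pm\vartheta\mathcal B-\vartheta^2V/2)\le1$$

for every fixed $\vartheta>0$. Hence, except with probability $x\gamma$,

$$|\mathcal B|\le\vartheta V/2+\vartheta^{-1}\log(2/(x\gamma)).$$

Also $|\mathcal C|\le\|r_0-a\|_{\mathcal H}\le\vartheta\|r_0-a\|_{\mathcal H}^2/2+1/(2\vartheta)$. Therefore

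$$|\mathcal B|+|\mathcal C|\le\vartheta\hat\rho^2/2+\vartheta^{-1}\log(4/(x\gamma)).$$

The choice $\vartheta=\log(4/(x\gamma))/(x\hat s)$ gives the last two terms of (7). ∎

### A.3. Proof of Theorem 2

*The step sizes.* Since $\hat v\le\kappa^2$, (4) gives $t/t_n\le1+64\kappa^2$. It also gives

$$t-t_n=64\sum_k\tau_k\hat v(t_{k-1}). \tag{12}$$

Put $y=\hat v(t)^{1/2}$. The steps with $t_{k-1}\le yt$ have total length at most $yt+t/n$. For the other steps, $\hat v(t_{k-1})\le\hat v(t)\,t/t_{k-1}\le y$. Inserting these bounds in (12) proves the bound on $1-t_n/t$.

*One step.* Write $\theta=4n/t$ and $\chi_k=\theta\tau_k\hat v(t_{k-1})$. By (4) and (12),

$$\chi_k\le1/16,\qquad \sum_k\tau_k\chi_k\le(t-t_n)/16 .$$

Let $a_0=r_0$, $d_k=a_k-a$ and $V_k=\langle d_k,B_kd_k\rangle$. Then $V_n=0$ and $V_0=\|r_0-a\|_{\mathcal H}^2$. From (6),

$$d_{k-1}=d_k+\tau_kB_{k-1}^{-1}\xi_k,\qquad \xi_k=\Lambda a_k-\hat Ka_k(w_k)\,\omega_{z_k}.$$

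Hence

$$V_{k-1}=\langle d_k,B_{k-1}d_k\rangle+2\tau_k\langle d_k,\xi_k\rangle+\tau_k^2\langle\xi_k,B_{k-1}^{-1}\xi_k\rangle. \tag{13}$$

Let $\mathbb E_k$ denote expectation given the pilot and the observations with index larger than $k$. These determine $a_k$. Put $\bar\xi_k=\mathbb E_k\xi_k$. We bound the three terms of (13).

The first term equals $V_k-\tau_k\langle\Lambda d_k,d_k\rangle$. It is at most $(1+\tau_k/t)V_k-\tau_k|d_k|^2$.

For the second term, (8) gives

$$|\langle h,\bar\xi_k\rangle|\le\epsilon|h||a_k|\qquad\text{for all }h. \tag{14}$$

For the third term, (8) with $g=h$ gives

$$|h|^2-\|h\|_{\mathcal H}^2/t\le\sqrt\theta\,|h|\,\|h\|_\infty+\tfrac18|h|^2\le\tfrac12|h|^2+\tfrac23\theta\|h\|_\infty^2 .$$

Since $\|h\|_\infty^2\le\hat v(t_{k-1})\langle h,B_{k-1}h\rangle$, it follows that

$$\tau_k|h|^2\le(\tfrac43\chi_k+2\tau_k/t)\langle h,B_{k-1}h\rangle\le3\langle h,B_{k-1}h\rangle .$$

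With (14) and duality, this yields $\tau_k\langle\bar\xi_k,B_{k-1}^{-1}\bar\xi_k\rangle\le3\epsilon^2|a_k|^2$. In the same norm, the conditional variance of $\xi_k$ is at most $\hat v(t_{k-1})\|\hat Ka_k\|^2\le\theta\hat v(t_{k-1})|a_k|^2$. So the third term has conditional mean at most $\tau_k(3\epsilon^2+\chi_k)|a_k|^2$.

Since $|a_k|\le|a|+|d_k|$ and $\epsilon\le1/8$,

$$2\epsilon|d_k||a_k|\le\tfrac12|d_k|^2+4\epsilon^2|a|^2,$$

$$(3\epsilon^2+\chi_k)|a_k|^2\le\tfrac7{32}|d_k|^2+(6\epsilon^2+2\chi_k)|a|^2 .$$

Substituting in (13), we obtain

$$\mathbb E_kV_{k-1}+\tfrac14\tau_k|d_k|^2\le(1+\tau_k/t)V_k+\tau_k(10\epsilon^2+2\chi_k)|a|^2 .$$

*Summation.* We iterate from $k=n$ to $k=1$ and use $\prod_k(1+\tau_k/t)\le e$. This gives

$$\mathbb E_0\Big[V_0+\tfrac14\sum_k\tau_k|d_k|^2\Big]\le e\{10\epsilon^2+(1-t_n/t)/8\}\,t|a|^2 .$$

Since $q_k-\bar q_k=\tau_k\hat Kd_k(w_k)$, (8) gives $\mathbb E_k(q_k-\bar q_k)^2\le4\tau_k|d_k|^2$. Thus $\mathbb E_0\hat\rho^2$ is at most 16 times the left side. Finally, $I+t\Lambda\preceq(t/t_n)B_n$ and $a=B_n^{-1}\ell$ imply

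$$t|a|^2\le(t/t_n)\langle\ell,B_n^{-1}\ell\rangle\le(t/t_n)^2\hat s^2. \tag{15}$$

The result follows. ∎

### A.4. Proof of Theorem 3

Constants $C$ depend only on κ and ζ, and $c$ is taken small enough. In particular $JL\le m$.

*A concentration bound.* We use Theorem 7.3.1 of Tropp (2015). Let $X_i$ be independent centered matrices with $\|X_i\|\le M$, $\sum\mathbb EX_iX_i^*\preceq V_1$ and $\sum\mathbb EX_i^*X_i\preceq V_2$. Put $V_0=\max_j\|V_j\|$. Then, for $y\ge\sqrt{V_0}+M/3$,

$$P\Big(\Big\|\sum X_i\Big\|\ge y\Big)\le4\,\frac{\operatorname{tr}V_1+\operatorname{tr}V_2}{V_0}\exp\Big(-\frac{y^2/2}{V_0+My/3}\Big).$$

The bound does not involve the dimension, so it extends to Hilbert–Schmidt operators by finite-rank approximation.

Suppose that a random operator $X$ and a number $V$ satisfy

$$\|\mathbb EXX^*\|\le V,\quad \|\mathbb EX^*X\|\le V,\quad \mathbb E\|X\|_{HS}^2\le JV,\quad \|X\|^2\le\zeta JV .$$

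Apply the bound to $m$ centered copies of $X$, enlarging $V_1$ by a rank-one term so that $V_0=mV$. With probability at least $1-\delta/6$,

$$\Big\|\frac1m\sum_iX_i-\mathbb EX\Big\|^2\le CVL/m. \tag{16}$$

We use (16) six times.

*The basis.* Let $b^0$ be an $L^2$-orthonormal basis of the series space. Take $X=b^0(W)b^0(W)'$ and $V=\zeta J$. Then (16) shows that $G=\mathbb E_0b(W)b(W)'$ satisfies $\|G-I\|\le C\sqrt\Delta\le1$. Hence $b(W)'b(W)\le2\zeta J$. We condition on the first batch and on this event.

*The first stage.* Drop the subscripts $J,t$ and put $\eta=t/m$. Define operators on $\mathcal H$ by

$$\langle Qh,h\rangle=\|P_JKh\|^2,\qquad B=I+tQ,\qquad C_0h=\mathbb E_0[b(W)h(Z)].$$

For an operator $A$ on $\mathcal H$, write $[A]=t\|B^{-1/2}AB^{-1/2}\|$. The bound on $G$ gives $[C_0^*C_0-Q]\le C\sqrt\Delta$. Let

$$S=\sqrt t\,B^{-1/2}C_0^*,\qquad D_j=\sqrt t\,(\hat C_j-C_0)B^{-1/2},\qquad \phi=B^{-1/2}\omega_Z .$$

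Then $\|S\|^2\le2$, $\|S\|_{HS}^2\le2N$, $\|\phi\|_{\mathcal H}^2\le v$ and $\|\mathbb E\phi\phi^*\|=\lambda$.

For a fixed operator $F$ on $\mathbb R^J$ with values in a Hilbert space, take $X=Fb(W)\phi^*$. We have $\|\mathbb EXX^*\|\le2v\|F\|^2$. Assumption 4(a) gives $\|\mathbb EX^*X\|\le2\zeta\lambda\|F\|_{HS}^2$. All the conditions for (16) hold with $V=2\zeta(v\|F\|^2+\lambda\|F\|_{HS}^2)$. Thus

$$\|FD_j\|^2\le C\eta L\,(v\|F\|^2+\lambda\|F\|_{HS}^2). \tag{17}$$

Taking $F=I$ and $F=S$, we get

$$\|D_1\|^2\le C\eta L(v+J\lambda),\qquad \|SD_j\|^2\le C\eta L(v+N\lambda)\le C\Delta\quad(j=1,2).$$

Next regard $b(W)\phi^*$ as a vector in Hilbert–Schmidt space. Then (16) with $V=2\zeta Jv$ gives $\|D_1\|_{HS}^2\le C\eta LJv$. Since $D_2$ is independent of $D_1$, we may apply (17) conditionally with $F=D_1^*$:

$$\|D_1^*D_2\|^2\le C\eta^2L^2v(v+J\lambda)\le C\Delta .$$

All these bounds hold together with probability at least $1-\delta$.

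*Verification of (8).* We have

$$[\hat C_1^*\hat C_2-C_0^*C_0]=\|SD_2+D_1^*S^*+D_1^*D_2\|,\qquad [C_0^*\hat C_1-C_0^*C_0]=\|SD_1\|.$$

Hence $[\Lambda-\iota I-Q]\le\epsilon_1$, where $\epsilon_1=C\sqrt\Delta\le1/4$. It follows that $t(\Lambda-\iota I)\succeq tQ-\epsilon_1B\succeq-\epsilon_1I$, so $t\iota\le\epsilon_1$. Therefore

$$(1-2\epsilon_1)B\preceq I+t\Lambda\preceq(1+2\epsilon_1)B,\qquad [C_0^*\hat C_1-\Lambda]\le C\sqrt\Delta. \tag{18}$$

Since $\mathbb E_0[\hat Kg(W)h(Z)]=\langle C_0^*\hat C_1g,h\rangle$, the first part of (8) holds with $\epsilon=C\sqrt\Delta$.

Because $m\le n$, we have $(t/n)\|D_1\|^2\le C\Delta$. Using also $t\le n$,

$$\begin{aligned}\frac{t^2}{n}\|\hat Kh\|^2&\le\|G\|\Big(\sqrt t\,\|C_0h\|+\sqrt{t/n}\,\|D_1\|\,\langle h,Bh\rangle^{1/2}\Big)^2\\&\le t\langle Qh,h\rangle+C\sqrt\Delta\,\langle h,Bh\rangle.\end{aligned} \tag{19}$$

By (18) the right side is at most $4t|h|^2$. This is the second part of (8).

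*The length.* Put $\varpi=\sqrt\Delta+\sqrt v+1/n$, which is at most $C$. By (18), the ratio $\hat s/s_{J,t}(\ell)$ is within $C\sqrt\Delta$ of 1, and $\hat v(t)\le2v$. Theorem 2 then gives

$$(t/t_n)^2\le1+C\varpi,\qquad \mathbb E_0\hat\rho^2\le C\varpi\hat s^2 .$$

By (19), (18) and (15),

$$\mathbb E_0\tilde s^2\le\|a\|_{\mathcal H}^2+\frac{t^2}{n}\|\hat Ka\|^2\le(1+C\sqrt\Delta)\,t|a|^2\le(1+C\varpi)\,s_{J,t}(\ell)^2 .$$

Insert these bounds in (7) and use $c_{(1-x)\gamma}\le C\log(4/(x\gamma))$. ∎

### A.5. Proofs of Corollaries 1–3

*Corollary 1.* For every $h\in\mathcal H$,

$$n\|(I-P_J)Kh\|^2\le n\lambda_n\|(I-P_J)K\|^2\,(\|h\|_{\mathcal H}^2+n\|Kh\|^2).$$

So $s_{J,n}$, $\lambda_{J,n}$ and $v_{J,n}$ exceed $s_n$, $\lambda_n$ and $v_n$ by at most a factor $1+o(1)$, uniformly in ℓ. With $\delta=1/J$,

$$\Delta\le C(n/m)^2(J\lambda_n+v_n+J/n)\log^2J ,$$

which tends to zero if $m/n\to0$ slowly. Apply Theorem 3, let $x\to0$ slowly, and use $s_n^2\le(1+3m/n)s_{n+3m}^2$.

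*Corollary 2.* Take $\delta=1/J$. The bounds $N_{J,t}\le J$ and $\lambda_{J,t}\le v_{J,t}\le\kappa^2$ give $\Delta\to0$. The maximizers defining $s_{J,t}(\ell)$ lie in the unit ball of $\mathcal H$. Any weak limit point $h$ satisfies $P_{J_0}Kh=0$ for every fixed $J_0$, and hence $Kh=0$. So $\limsup s_{J,t}(\ell)\le s_\infty(\ell)$, and Theorem 3 applies.

*Corollary 3.* By Theorem 1 and the union bound, all the intervals cover together with probability at least $1-\gamma$. For the length, apply Theorem 3 to the minimizing pair, which is nonrandom. ∎

### A.6. Proof of Theorem 4

For a given design and $\varphi\in\{0,c_1h\}$ with $\|h\|_{\mathcal H}\le1$, let $Y=K\varphi(W)+\xi$. Here $\xi\sim\mathcal N(0,1/2)$ is independent of $(Z,W)$. By Hoeffding's lemma, $U=\xi+K\varphi(W)-\varphi(Z)$ satisfies Assumption 2, because $1/2+c_1^2\kappa^2\le1$.

Let $P_0$ and $P_1$ be the laws of the sample for the two values of φ, or mixtures of these laws over designs. Suppose that $\mathrm{KL}(P_1,P_0)\le1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. Under $P_0$, an honest interval then contains both 0 and $c_1\ell(h)$ with probability at least $1-2\gamma-1/4\ge1/4$. It remains to bound the divergence.

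(i) Let $h$ attain the supremum in (2) for $t=n$. The divergence is $nc_1^2\|Kh\|^2\le c_1^2$.

(ii) Let $f^0(z|j)$ be the given density ratio. Put $\psi=Kh/\|Kh\|$ and $g=K^*\psi$. Both have mean zero. Label the $J$ new instrument values by $(j,b)$, with $j\le J/2$ and $b=\pm1$. For signs $\mathbf e=(\mathbf e_j)$ define

$$f_{\mathbf e}(z|j,b)=f^0(z|j)+g(z)\{\mathbf e_jb-\psi(j)\}.$$

The perturbation is at most $2\|g\|_\infty\|\psi\|_\infty\le1/4$. So $f_{\mathbf e}$ is a density ratio with values in $[1/2,3/2]$ and with the required marginals.

Its operator $K_{\mathbf e}$ is obtained from $K$ by replacing the unit vector ψ in the range by the unit vector $\mathbf e_jb$. The latter is orthogonal to all functions of $j$. Thus $K_{\mathbf e}^*K_{\mathbf e}=K^*K$ and $K_{\mathbf e}h(j,b)=\|Kh\|\,\mathbf e_jb$.

Mix over independent fair signs and condition on the instruments. The groups of observations sharing a value of $j$ are then independent. Consider a group of size $n_j$. Let $p_\pm$ be the density of its regressors when $\mathbf e_j=\pm1$. Let $L_\pm$ be the corresponding likelihood ratio of its responses. The likelihood ratio of the two mixtures is

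$$\frac{L_++L_-}2+\varrho\,\frac{L_+-L_-}2,\qquad \varrho=\frac{p_+-p_-}{p_++p_-}.$$

Put $y=2n_jc_1^2\|Kh\|^2$. Under $P_0$, ϱ is independent of $L_\pm$, with $\mathbb EL_\pm^2=e^{y}$ and $\mathbb EL_+L_-=e^{-y}$. The second moment of the likelihood ratio is therefore $\cosh y+\mathbb E\varrho^2\sinh y$. The divergence for this group is at most its logarithm, and hence at most $y^2/2+y\,\mathbb E\varrho^2$.

Squared Hellinger distances are subadditive over products, and $f_{\mathbf e}\ge1/2$. So

$$\mathbb E\varrho^2\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le2n_j\|g\|^2 .$$

Moreover $\|g\|\|Kh\|=\|K^*Kh\|$, $\|Kh\|^2\le\kappa\|K^*Kh\|$ and $\sum_j\mathbb En_j^2\le3n^2/J$. Summing over the groups gives

$$\mathrm{KL}(P_1,P_0)\le\frac{3n^2}J\,(2c_1^4\kappa^2+4c_1^2)\,\|K^*Kh\|^2\le15c_1^2\le\frac18 .\qquad∎$$

### A.7. Proof of Theorem 5

For $1\le t\le n$ let $k_t=t^{1/(2\beta+2\nu)}$, so that $k_t\le J$. For every design in $\mathcal D_J$, the posterior covariance is diagonal in the basis $(e_k)$. Its $k$th eigenvalue is at most a multiple of $\max(k,k_t)^{-2\beta}$, and is of exact order $k^{-2\beta}$ for $k>k_t$. Also $\sum_{k<j\le2k}e_j(z_0)^2\asymp k$ for large $k$. Therefore, for large $t$,

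$$\lambda_t\asymp k_t^{-2\beta},\qquad v_t\asymp s_t(\ell)^2\asymp k_t^{1-2\beta},\qquad N_t\lesssim k_t .$$

*Upper bound.* Use four batches of size $\lfloor n/4\rfloor$, three of them for the pilot. Take as series space all functions of $W$, so that $P_J=I$ and $\zeta=2$. Choose $x=1/2$, $\delta=1/n$ and $t=t_*/\log^3n$. Since $t_*\ge\sqrt n$ and $t_*^{(\beta+2\nu)/(\beta+\nu)}\le n^2/J$,

$$\Delta\lesssim\log^2n\,\Big\{\frac Jn+k_t^{1-2\beta}+\Big(\frac t{t_*}\Big)^{\frac{\beta+2\nu}{\beta+\nu}}\Big\}\to0 .$$

Intersecting the interval with $[-\kappa,\kappa]$ preserves coverage. By Theorem 3, its expected length is at most

$$Cs_t(\ell)+2\kappa/n\lesssim(\log n)^{3/2}s_{t_*}(\ell).$$

*Lower bound.* Let $\psi_1,\dots,\psi_{J/2-1}$ be the nonconstant Walsh functions on $J/2$ points. They are orthonormal and take the values $\pm1$. The function

$$f^0(z|w)=1+\sum_{1\le k<J/2}\varsigma_ke_k(z)\psi_k(w)$$

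is a density ratio with values in $[3/4,5/4]$. For this design, the set $\mathcal D$ of Theorem 4(ii) is $\mathcal D_J$. It is nonempty, as one sees by adding an independent sign to the instrument. If $t_*=n$, Theorem 4(i) gives the result.

Otherwise $k_{t_*}^{2\beta+4\nu}=n^2/J$. Put $k=\lfloor k_{t_*}/5\rfloor$, so that $2k<J/2$, and

$$h=c\,k^{-\beta-1/2}\sum_{k<j\le2k}e_j(z_0)\,e_j .$$

This function has mean zero. For a small constant $c$, it satisfies $\|h\|_{\mathcal H}\le1$ and $\|K^*Kh\|^2\le J/n^2$. By the Cauchy–Schwarz inequality,

$$\|Kh\|_\infty\le\sqrt k\,\|Kh\|,\qquad \|K^*Kh\|_\infty\le\sqrt{2k}\,\varsigma_k\|Kh\| .$$

Since $k\varsigma_k\to0$, Theorem 4(ii) applies for large $n$. It gives $\mathcal L_n\gtrsim h(z_0)\asymp k^{1/2-\beta}\asymp s_{t_*}(\ell)$. ∎
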